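# Approximation schemes for the multi-stage capacitated time minimization transportation problem with restricted flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the multi-stage capacitated time minimization transportation problem with restricted flow (MSCTMTP-F). A prescribed amount is shipped in each of $K$ stages, the destinations have requirements for the first stage and for the whole operation, and the sum of the stage times is minimized. The problem is known to be strongly NP-hard when $K$ is part of the input. A randomized algorithm is proposed that finds an integer schedule within a factor $1+\varepsilon$ of the optimum for any number of stages. For fixed $\varepsilon$ it runs in quasi-polynomial time on every instance. It runs in polynomial time when the stage flows take boundedly many values, or when either the flows or the positive link times have bounded ratio. For every fixed $K$ it finds an optimal schedule in polynomial time. For equal flows and polynomially bounded total flow, the two running times are $N^{O(1/\varepsilon)}$ and $N^{O(K)}$, where $N$ is the input length. Both exponents are optimal up to a constant factor under the randomized exponential time hypothesis. For a divisible commodity, a deterministic scheme with running time $f(\varepsilon)N^{O(1)}$ is obtained for arbitrary flows and times.

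**Mathematics Subject Classification.** 90C27, 90B06, 68W25.

**Keywords.** Time transportation problem, flow constraint, multi-stage, approximation scheme, exact matching.

## 1. Introduction

A transportation problem asks how a single commodity should be moved from sources to destinations. In the cost minimization transportation problem (CMTP), every unit contributes to the objective. In the time minimization transportation problem (TMTP), studied by Hammer [9], the shipments travel simultaneously and only the slowest link in use matters.

A limited fleet may be unable to carry all the goods at once. The operation is then divided into stages, each with a restricted flow, and its duration is the sum of the stage times. Sharma *et al.* [18] studied the capacitated two-stage problem. Kaur *et al.* [13] prescribed the flow of each stage, and Kaur *et al.* [12] corrected the algorithm for that model. Network flow methods for related two-stage problems were given by Xie and Li [19] and by Zhou and Xie [20].

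The motivation given in [12] for multi-stage problems is that the total requirement of the destinations must be met through several trips of restricted size. Nothing in this description limits the number of trips to two. The closest work on more stages is by Paladugu and Khurana [16]. They give a strongly polynomial algorithm for a $K$-stage model, and show that requirements on the total over the stages change its complexity. With such requirements, every fixed $K\ge3$ is at least as hard as bipartite exact matching. For variable $K$ the problem is strongly NP-hard, even with unit data and two units per stage. Sums of bottlenecks can also be hard to approximate: Friemel *et al.* [7] exclude every constant factor for matchings with vector costs, unless P = NP.

To our knowledge, neither an approximation scheme nor a polynomial exact algorithm for a fixed $K\geq 3$ was known for the problem with total requirements. This paper proves the following results.

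1. There is a randomized $(1+\varepsilon)$-approximation algorithm for any number of stages. For fixed $\varepsilon$ it is always quasi-polynomial. It is polynomial if the number of distinct flows, the ratio of the flows, or the ratio of the positive times is bounded. Every fixed $K$ is solvable exactly in randomized polynomial time (Theorem 4.4).
2. For equal flows and polynomially bounded total flow, the exponents $O(1/\varepsilon)$ and $O(K)$ of these algorithms are optimal under the randomized exponential time hypothesis (Theorem 6.1).
3. A deterministic polynomial scheme for equal flows exists if and only if bipartite exact matching is in P (Theorem 6.2).
4. A divisible commodity admits a deterministic scheme with running time $f(\varepsilon)N^{O(1)}$ for arbitrary flows and times (Theorem 4.5).

Several tools come from earlier work. Flows with few side constraints were reduced to exact matching by Camerini *et al.* [1] and, for binary-encoded bounds, by Lassota and Ligthart [14]. Our comparison of consecutive stages is in the spirit of linear grouping [6]. Geometric grouping of ranks is standard in ordered optimization [2]. The lower bound uses the familiar devices of packing equations into digits and creating a gap with a polynomial code.

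Section 2 formulates the problem, and Section 3 explains why the two-stage techniques do not extend to it. Section 4 contains the algorithms and their proofs, and Section 5 gives an example. The lower bounds are proved in Section 6, and Section 7 concludes.

## 2. Mathematical formulation of MSCTMTP-F

The data are the following nonnegative integers, written in binary.

- $a_i$: availability at source $i\in I=\{1,\dots,m\}$.
- $b_j$: requirement of destination $j\in J=\{1,\dots,n\}$ in Stage 1.
- $d_j$: requirement of destination $j$ over all stages.
- $u_{ij},\ t_{ij}$: capacity and time of link $(i,j)$.
- $F_1,\dots,F_K\ge1$: the stage flows, listed explicitly, with $K\ge2$.

Let $N$ be the input length and let $D=\sum_sF_s$. For a nonzero matrix $x\ge0$, write
$$|x|=\sum_{i,j}x_{ij},\qquad T(x)=\max\{t_{ij}:x_{ij}>0\},\qquad \bar t(x)=\frac1{|x|}\sum_{i,j}t_{ij}x_{ij}.$$

A *schedule* consists of nonnegative integer matrices $x^1,\dots,x^K$ with $|x^s|=F_s$. It is feasible if $x^1$ and the *plan* $z=\sum_sx^s$ satisfy
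$$\sum_jz_{ij}\le a_i,\qquad z_{ij}\le u_{ij},\qquad \sum_ix^1_{ij}\ge b_j,\qquad \sum_iz_{ij}\ge d_j\qquad(i\in I,\ j\in J).\tag{1}$$
The problem MSCTMTP-F is to minimize $\sum_{s=1}^KT(x^s)$ over feasible schedules. Its optimal value is denoted by OPT. In the *divisible* version the matrices may be real.

Stages $2,\dots,K$ are interchangeable, so we number them with $F_2\ge\dots\ge F_K$. Let $h$ be the number of distinct values among these flows. We assume that some time is positive, and put
$$\kappa=\min\{K,\ F_2/F_K,\ t_{\max}/t_{\min}\},$$
where $t_{\max}$ and $t_{\min}$ are the largest and smallest positive times. For a set $B$ of stages, $F(B)=\sum_{s\in B}F_s$.

**Remark 2.1.** The case $K=2$, $d=0$ is the problem of [12, 13]. If $b=0$ and every $F_s=1$, the objective is that of CMTP. A single stage would give the objective of TMTP. Equal flows therefore interpolate between the two classical problems.

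## 3. Drawbacks of the two-stage techniques and motivation

The two-stage algorithms scan candidate stage times and test them with a transportation or flow problem. Two difficulties arise with more stages.

**(1) Integrality is lost.** Take $m=n=6$, $K=3$, $F_s=2$, $a_i=d_j=1$ and $b_j=0$. The links in Table 1 have capacity 1, with indices taken modulo 6. All other links have capacity 0.

*Table 1. Times of the available links.*

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $t_{ii}$ | 3 | 3 | 3 | 1 | 1 | 1 |
| $t_{i,i+1}$ | 3 | 2 | 2 | 2 | 2 | 1 |

The two rows are the only integer plans. Their best values are $3+3+1=7$ and $3+2+2=7$. Their average ships two units at each of the times $3,2,1$ and has value 6. Thus the appeal to unimodularity in [12, Remark 2.1] is no longer available.

**(2) Scanning all stage times is exponential in $K$.** To avoid this, we fix the times of only a few stages. When the remaining units are shipped in decreasing order of time, the maximum time of each stage is at most the mean time of the preceding one. The sum of maxima can then be replaced by a sum of means, which is linear, with an error of one stage time. This error is small once the slowest stages have been removed.

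## 4. Theoretical results and proposed algorithms

### 4.1. Strategy to divide a plan among the stages

Let $F_p\ge\dots\ge F_K$, and let $z\ge0$ have $|z|=F_p+\dots+F_K$. A *split* of $z$ is a list of real matrices $x^p,\dots,x^K\ge0$ with sum $z$ and $|x^s|=F_s$.

The *sorted split* $\hat x$ arranges the commodity in nonincreasing order of link time. It gives the first $F_p$ units to Stage $p$, the next $F_{p+1}$ to Stage $p+1$, and so on. It is computable in polynomial time, and it is integer if $z$ is.

**Lemma 4.1.** *For every split $x$ of $z$, with sums over $s=p,\dots,K$,*
$$\sum_sT(\hat x^s)\le\sum_sT(x^s)\qquad\text{and}\qquad\sum_sT(\hat x^s)\le T(z)+\sum_s\bar t(x^s).\tag{2}$$
*Let $n(t)$ be the amount that $z$ ships on links of time greater than $t$. If all these flows equal $F$, then*
$$\sum_sT(\hat x^s)=\int_0^\infty\lceil n(t)/F\rceil\,dt.\tag{3}$$

*Proof.* Let $n_s(t)$ be the part of $n(t)$ belonging to $x^s$. Then $0\le n_s(t)\le F_s$, $\sum_sn_s(t)=n(t)$, and
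$$\sum_sT(x^s)=\int_0^\infty\#\{s:n_s(t)>0\}\,dt,\qquad\sum_s\bar t(x^s)=\int_0^\infty\sum_s\frac{n_s(t)}{F_s}\,dt.$$
For fixed $t$, both integrands are minimized by filling the stages in nonincreasing order of $F_s$. The sorted split does this for all $t$ simultaneously. This proves the first inequality in (2), formula (3), and $\sum_s\bar t(\hat x^s)\le\sum_s\bar t(x^s)$.

Finally, $T(\hat x^p)=T(z)$ and $T(\hat x^{s+1})\le\bar t(\hat x^s)$. Adding these relations gives the second inequality in (2). □

The constraints (1) involve only $x^1$ and the plan. Hence a feasible instance has an optimal schedule $x^*$ in which Stages $2,\dots,K$ are sorted. We fix one and put $T_s^*=T(x^{*s})$, so that $T_2^*\ge\dots\ge T_K^*$.

### 4.2. Strategy to solve the restricted problems

Let $0<\varepsilon\le1$ and set
$$\delta=\varepsilon/4,\qquad q=\min\{K,\ 1+\lceil1/\delta\rceil\},\qquad g=\min\{h,\ 2+\lfloor\log_{1+\delta}\kappa\rfloor\}.$$
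Stages $1,\dots,q$ form the *head*, and the others form the *tail*. If the tail is nonempty, then $(q-1)T_q^*\le\mathrm{OPT}$ gives
$$T_q^*\le\delta\,\mathrm{OPT}.\tag{4}$$

**Construction of a restricted problem.** Choose

- a partition $\mathcal B$ of the tail into at most $g$ intervals;
- link times $\tau_1,\dots,\tau_q$;
- an integer $\mu_B\in\{0,\dots,K\}$ for each $B\in\mathcal B$.

Put $\eta=\tau_q/K$. For links with $t_{ij}\le\tau_q$, let $c_{ij}=\lfloor t_{ij}/\eta\rfloor$, with $c_{ij}=0$ if $\eta=0$. On all other links let $c_{ij}=0$. Then $0\le c_{ij}\le K$ and
$$\eta c_{ij}\le t_{ij}\le\eta(c_{ij}+1)\qquad\text{whenever }t_{ij}\le\tau_q.\tag{5}$$

Let $\mathcal G$ consist of the singletons $\{1\},\dots,\{q\}$ and the intervals of $\mathcal B$. The restricted problem $P(\mathcal B,\tau,\mu)$ asks for nonnegative integer matrices $y^G$, $G\in\mathcal G$. The matrices $x^1=y^{\{1\}}$ and $z=\sum_Gy^G$ must satisfy (1), and
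$$|y^G|=F(G)\qquad(G\in\mathcal G),\tag{6}$$
$$T(y^{\{s\}})\le\tau_s\quad(s\le q),\qquad T(y^B)\le\tau_q\quad(B\in\mathcal B),\tag{7}$$
$$\sum_{i,j}c_{ij}y^B_{ij}\le\mu_BF(B)\qquad(B\in\mathcal B).\tag{8}$$

This is a circulation problem with few side constraints. We assume $b_j,d_j\le D$, since otherwise the instance is infeasible. Use nodes $\sigma,\omega,i,(i,j),j',j$ and the following arcs:

- $\sigma\to i$ of capacity $a_i$, and $i\to(i,j)$ of capacity $u_{ij}$;
- an arc carrying $y^G_{ij}$ whenever (7) permits it, going from $(i,j)$ to $j'$ if $G=\{1\}$ and from $(i,j)$ to $j$ otherwise;
- $j'\to j$ with lower bound $b_j$, and $j\to\omega$ with lower bound $d_j$;
- the return arc $\omega\to\sigma$.

All capacities are truncated at $D$. Each inequality (8) becomes an equation when a slack variable is added. This variable is carried by a separate directed cycle of length two and capacity $KD$. The network has $O(Kmn)$ arcs, bounds at most $KD$, and at most $2|\mathcal G|$ side equations with coefficients in $\{0,\dots,K\}$.

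The next lemma is known in substance [1, 14]. We include a proof, whose second part follows Eisenbrand and Weismantel [5], to obtain the form needed here. It uses two published results.

- *Exact matching* [15]. If a graph with red and blue edges has a perfect matching with a prescribed number of red edges, one can be found in polynomial time with probability at least $1/2$.
- *The Steinitz lemma* [8]. Vectors in $\mathbb R^k$ with sum zero and norm at most $\rho$ can be ordered so that all partial sums have norm at most $k\rho$.

**Lemma 4.2.** *Consider a loopless network with $M$ arcs and integer lower and upper bounds differing by at most $U$. Let $W\in\{0,\dots,\Delta\}^{k\times M}$ and $e\in\mathbb Z^k$, where $M,U,\Delta\ge2$. If an integer circulation with $Wx=e$ exists, one can be found with probability at least $1/2$ in time*
$$\min\{(MU\Delta)^{O(k)},\ (kM\Delta)^{O(k^2)}\}$$
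*times a polynomial in the input length.*

*Proof.* Subtract the lower bounds and replace each arc by parallel unit arcs. We must choose a set of arcs with a prescribed net outflow $\beta_v$ at each node $v$ and a prescribed $W$-value $e'$. Put $R=MU\Delta+1$. We may assume that $0\le e'_\ell<R$ and $-\deg^-(v)\le\beta_v\le\deg^+(v)$, since otherwise there is no solution.

Form a bipartite graph with one vertex for each unit arc on one side, and $\beta_v+\deg^-(v)$ copies of each node $v$ on the other. Join an arc $a=(v,w)$ to the copies of $v$, meaning that $a$ is chosen, and to the copies of $w$, meaning that it is not. Perfect matchings describe exactly the choices with the prescribed net outflows.

Give the edges of the first kind weight $\sum_\ell W_{\ell a}R^{\ell-1}$ and those of the second kind weight zero. No carries occur, so the side equations hold exactly when the matching has weight $\sum_\ell e'_\ell R^{\ell-1}$. Replace an edge of weight $\lambda$ by a path of $2\lambda+1$ edges, and colour $\lambda$ of its odd-numbered edges red and the rest blue. The result is a bipartite exact matching instance of size $(MU\Delta)^{O(k)}$. This proves the first bound.

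For the second bound, compute a real solution $\tilde x$ by linear programming. Let $x$ be an integer solution nearest to $\tilde x$ in the $\ell_1$-norm. Write
$$x-\tilde x=\sum_C\lambda_CC,\qquad\lambda_C>0,$$
using at most $M$ signed cycles whose signs agree with those of $x-\tilde x$. List $\lfloor\lambda_C\rfloor$ copies of each vector $WC$, and let $L$ be the length of the list.

Since $W(x-\tilde x)=0$, both the vectors in the list and their sum have maximum norm at most $M^2\Delta$. Append the negative of the sum and apply the Steinitz lemma. Then rotate the order so that the appended vector is last. The $L+1$ partial sums of the original list, including the empty sum, now have norm at most $2kM^2\Delta$.

These partial sums are distinct. Otherwise a nonempty collection of the cycles has $W$-value zero, and subtracting it from $x$ gives an integer solution nearer to $\tilde x$. Hence $L<(4kM^2\Delta+1)^k$ and $\|x-\tilde x\|_\infty\le L+M$. We may therefore shrink all bounds around $\tilde x$ to intervals of length $(kM\Delta)^{O(k)}$ and apply the first part. □

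**Algorithm-M.**

**Step 1.** For every triple $(\mathcal B,\tau,\mu)$, apply Lemma 4.2 to $P(\mathcal B,\tau,\mu)$.

**Step 2.** Whenever a solution $y$ is found, put $x^s=y^{\{s\}}$ for $s\le q$. Let $x^{q+1},\dots,x^K$ be the sorted split of $\sum_{B\in\mathcal B}y^B$. Record this schedule.

**Step 3.** Return the best recorded schedule, or report that none was found.

Every recorded schedule is feasible, because Step 2 preserves $x^1$ and the plan.

### 4.3. Theoretical justification of Algorithm-M

For a set $B$ of stages, write $y^{*B}=\sum_{s\in B}x^{*s}$.

**Lemma 4.3.** *The tail has a partition $\mathcal B$ into at most $g$ intervals such that*
$$\sum_{B\in\mathcal B}|B|\,\bar t(y^{*B})\le\sum_{s>q}T_s^*+\delta\,\mathrm{OPT}.\tag{9}$$

*Proof.* If the interval $B$ begins with Stage $L$, then
$$\bar t(y^{*B})\le\frac1{F(B)}\sum_{s\in B}F_sT_s^*\le T_L^*.\tag{10}$$
We give three partitions that satisfy (9). Each is built from left to right, and $L$ denotes the first stage not yet assigned.

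*(i) Grouping by flows.* Let $B$ contain all $s\ge L$ with $F_s\ge F_L/(1+\delta)$. Then $|B|F_s/F(B)\le1+\delta$ for every $s\in B$. By (10),
$$|B|\,\bar t(y^{*B})\le(1+\delta)\sum_{s\in B}T_s^*.$$
This gives (9) with at most $\min\{h,\ 1+\log_{1+\delta}(F_2/F_K)\}$ intervals.

*(ii) Grouping by times.* Let $B$ contain all $s\ge L$ with $T_s^*\ge T_L^*/(1+\delta)$. Then $|B|T_L^*\le(1+\delta)\sum_{s\in B}T_s^*$, and (9) follows from (10). Allowing one interval for stages of time zero, there are at most $2+\log_{1+\delta}(t_{\max}/t_{\min})$ intervals.

*(iii) Grouping by rank.* Let $B$ contain the next $1+\lfloor\delta(L-1)\rfloor$ stages, or all remaining stages if there are fewer. The quantity $L-1$ grows by a factor greater than $1+\delta$ from one interval to the next. Hence there are at most $1+\log_{1+\delta}K$ intervals.

Let $L(s)$ be the first stage of the interval containing $s$, and put $\nu(t)=\#\{s\ge2:T_s^*>t\}$. For fixed $t$, the stages satisfying $T_s^*\le t<T^*_{L(s)}$ all lie in one interval. If there are any, its first stage $L$ satisfies $L-1\le\nu(t)$, so their number is at most $\delta(L-1)\le\delta\nu(t)$. Integration gives
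$$\sum_{s>q}\bigl(T^*_{L(s)}-T_s^*\bigr)\le\delta\int_0^\infty\nu(t)\,dt\le\delta\,\mathrm{OPT}.$$
Together with (10), this proves (9).

The smallest of the three partitions has at most $g$ intervals. □

**Theorem 4.4.** *Let $0<\varepsilon\le1$ and*
$$r=\min\{K,\ h+1/\varepsilon,\ \varepsilon^{-1}\log_2(2\kappa)\}.$$
*On a feasible instance, Algorithm-M returns with probability at least $1/2$ an integer schedule of value at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is*
$$\min\{(ND)^{O(r)},\ N^{O(r^2)}\}.$$
*If it is run with $q=K$, it returns an optimal schedule with the same probability in time $\min\{(ND)^{O(K)},N^{O(K^2)}\}$.*

*Proof.* Take $\mathcal B$ from Lemma 4.3 and set
$$\tau_s=T_s^*\quad(s\le q),\qquad\mu_B=\Bigl\lceil\frac1{F(B)}\sum_{i,j}c_{ij}y^{*B}_{ij}\Bigr\rceil.$$
The tail of $x^*$ uses only links of time at most $T_q^*$. Therefore the matrices $y^{*G}$ solve this restricted problem, and the algorithm finds some solution $y$ of it with probability at least $1/2$.

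If $q=K$, then (7) shows that the resulting schedule is optimal. Suppose that $q<K$. By (5), (7) and (8),
$$\bar t(y^B)\le\eta(\mu_B+1)\le\bar t(y^{*B})+2\eta\qquad(B\in\mathcal B).\tag{11}$$

Consider the real split that gives the matrix $(F_s/F(B))\,y^B$ to each stage $s\in B$. The mean time of that stage is $\bar t(y^B)$. Lemma 4.1 compares the integer sorted split of Step 2 with this real split. Using also (11) and $K\eta=\tau_q$, we get
$$\sum_{s>q}T(x^s)\le\tau_q+\sum_B|B|\,\bar t(y^B)\le3\tau_q+\sum_B|B|\,\bar t(y^{*B}).$$
Adding the head and applying (9) and (4),
$$\sum_{s=1}^KT(x^s)\le\mathrm{OPT}+3T_q^*+\delta\,\mathrm{OPT}\le(1+4\delta)\mathrm{OPT}=(1+\varepsilon)\mathrm{OPT}.$$

For the running time, $|\mathcal G|\le\min\{K,q+g\}=O(r)$. Hence there are $N^{O(r)}$ triples. Lemma 4.2 applies to each with $k=O(r)$, $M,\Delta=N^{O(1)}$ and $U\le KD$. When $q=K$, the same count holds with $K$ in place of $r$. □

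For fixed $\varepsilon$, the running time is polynomial whenever $h$ or $\kappa$ is bounded. It is quasi-polynomial on all instances because $\kappa\le K\le N$. Independent repetitions reduce the failure probability as desired.

### 4.4. Strategy for a divisible commodity

**Theorem 4.5.** *For arbitrary flows and times and $0<\varepsilon\le1$, the divisible problem has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $2^{O(\varepsilon^{-1}\log(2/\varepsilon))}N^{O(1)}$.*

*Proof.* Here $x^*$ and OPT refer to the divisible problem, for which Lemma 4.1 and (4) remain valid. Enumerate link times $\tau_1,\tau_2$. For $3\le s\le q$, enumerate
$$\tau_s=\ell\delta\tau_2/q,\qquad\ell=0,1,\dots,\lceil q/\delta\rceil.$$
For each choice, solve the linear program that minimizes $\sum_{s>q}\bar t(x^s)$ over feasible real schedules, with Stage $s$ confined to links of time at most $\tau_{\min\{s,q\}}$. Replace its tail by the sorted split, and return the best schedule obtained. The running time is as stated.

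One choice has $\tau_1=T_1^*$, $\tau_2=T_2^*$, and $T_s^*\le\tau_s\le T_s^*+\delta T_2^*/q$ for $3\le s\le q$. The schedule $x^*$ is feasible for its linear program, whose value is therefore at most $\sum_{s>q}T_s^*$.

If $q=K$, the schedule obtained has value at most $(1+\delta)\mathrm{OPT}$. Otherwise, Lemma 4.1 and (4) bound its value by
$$\sum_{s\le q}\tau_s+\tau_q+\sum_{s>q}T_s^*\le\mathrm{OPT}+\delta T_2^*+T_q^*\le(1+2\delta)\mathrm{OPT}.\qquad\square$$

## 5. Numerical example

Take $m=n=2$, $a_i=d_j=u_{ij}=3$, $b_j=0$, $K=3$ and $F_s=2$. Let $t_{11}=10$, $t_{12}=t_{21}=6$ and $t_{22}=1$. Every integer plan has $z_{11}=z_{22}=\lambda$ and $z_{12}=z_{21}=3-\lambda$. Table 2 lists the sorted splits.

*Table 2. All integer plans of the example.*

| $\lambda$ | Total cost $\sum t_{ij}z_{ij}$ | Stage times | Value |
|---|---|---|---|
| 0 | 36 | 6, 6, 6 | 18 |
| 1 | 35 | 10, 6, 6 | 22 |
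| 2 | 34 | 10, 6, 1 | **17** |
| 3 | 33 | 10, 10, 1 | 21 |

TMTP selects $\lambda=0$ and CMTP selects $\lambda=3$. The optimal plan $\lambda=2$ is not a vertex of the transportation polytope.

To exhibit a tail in so small an instance, take $q=2$, $\mathcal B=\{\{3\}\}$, $\tau=(10,6)$ and $\mu_{\{3\}}=0$. Then $\eta=2$, $c_{12}=c_{21}=3$ and $c_{22}=0$. Constraint (8) forces Stage 3 to use link $(2,2)$, so $\lambda\ge2$. Only Stage 1 may use link $(1,1)$, so $\lambda\le2$. The restricted problem therefore returns the optimal value 17.

## 6. Computational complexity of MSCTMTP-F

Call an instance *uniform* if all stage flows are equal, $a_i=d_j=1$, $b_j=0$ and $u_{ij}\in\{0,1\}$, with $m=n=D$. Its integer plans are the perfect matchings of the available links. On these instances, Theorem 4.4 gives the running times $N^{O(1/\varepsilon)}$ and $N^{O(K)}$.

The randomized exponential time hypothesis (rETH) states that, for some $\gamma_0>0$, no bounded-error randomized algorithm decides 3-SAT with $p$ variables in time $O(2^{\gamma_0p})$. By the sparsification lemma [11] and the standard linear-size reduction [17], it implies the following. For some $\gamma>0$, no such algorithm decides 1-in-3-SAT with $\nu$ clauses in time $O(2^{\gamma\nu})$. In this problem, each clause has three literals and exactly one of them must be true.

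**Theorem 6.1.** *Assume rETH. There is a constant $c>0$ such that the following hold, even for uniform instances and for randomized algorithms with success probability $1/2$.*

*(a) For every sufficiently small fixed $\varepsilon>0$, no $(1+\varepsilon)$-approximation algorithm runs in time $O(N^{c/\varepsilon})$.*

*(b) For every sufficiently large fixed $K$, no exact algorithm for $K$ stages runs in time $O(N^{cK})$.*

*Proof.* Fix integers $k\ge1$ and $K\ge4k+1$. Consider a 1-in-3-SAT formula with $\nu$ clauses and variables $\xi_1,\dots,\xi_p$, where $p\le3\nu$.

*A system of few equations.* The *error* of a clause is its number of true literals minus one. It is an affine function of $\xi\in\{0,1\}^p$ with values in $\{-1,0,1,2\}$.

Divide the clauses into $k$ groups of size at most $\lceil\nu/k\rceil$. Let $\varphi_i(\xi)$ be the sum of the errors in group $i$, weighted by $1,3,3^2,\dots$. A nonzero error is not divisible by 3. Considering the first nonzero error shows that $\varphi_i(\xi)=0$ exactly when every clause of the group is satisfied. Define
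$$E_\ell(\xi)=\sum_{i=1}^k\ell^{\,i-1}\varphi_i(\xi),\qquad\ell=1,\dots,2k.$$
A satisfying assignment makes every $E_\ell$ zero. Any other assignment makes at least $k+1$ of them nonzero, since a nonzero polynomial of degree below $k$ has at most $k-1$ roots.

Put $w_{2\ell-1}=E_\ell$ and $w_{2\ell}=-E_\ell$. Let all other functions among $w_0,\dots,w_K$ be zero, so that in particular $w_0=w_K=0$. Write
$$w_t(\xi)=\alpha_{t0}+\sum_{v=1}^p\alpha_{tv}\xi_v,\qquad R=2+2\max_{t,v}|\alpha_{tv}|,\qquad F=(p+1)R.$$
Then $|w_t(\xi)|<F$ for all $t$ and $\xi$.

*The transportation instance.* For each variable $v$, create a cycle of available links through $KR$ sources and $KR$ destinations. It has exactly two perfect matchings, which represent $\xi_v=0$ and $\xi_v=1$. For each $t=1,\dots,K$, give time $t$ to

- $R$ links of the first matching;
- $R+\alpha_{t-1,v}-\alpha_{tv}$ links of the second matching.

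These numbers are positive and sum to $KR$ in each matching. For each $t$, also add $R+\alpha_{t-1,0}-\alpha_{t0}$ isolated links of time $t$. There are $KF$ sources in all, and each of the $K$ stages has flow $F$. The instance is uniform.

Integer plans correspond to assignments $\xi$. The plan of $\xi$ has $F+w_{t-1}(\xi)-w_t(\xi)$ units of time $t$. Hence, for $t=0,\dots,K-1$, it has
$$n(t)=(K-t)F+w_t(\xi)$$
units of time greater than $t$. Since $b=0$, Lemma 4.1 applies to all $K$ stages. By (3), the best schedule for this plan has value
$$\sum_{t=0}^{K-1}\Bigl\lceil K-t+\frac{w_t(\xi)}F\Bigr\rceil=\frac{K(K+1)}2+\#\{\ell:E_\ell(\xi)\ne0\}.$$
Thus OPT equals $K(K+1)/2$ if the formula is satisfiable, and exceeds this number by at least $k+1$ otherwise. For $K=4k+1$, the relative gap is at least
$$\frac{k+1}{(4k+1)(2k+1)}>\frac1{8k}.\tag{12}$$

*Running time.* For fixed $k$ and $K$ we have $R=O(3^{\nu/k})$, and so
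$$N=O(\nu^29^{\nu/k})=O(2^{4\nu/k}).$$
The instance can be constructed, and a schedule checked, in time $O(N^2)$. If $k\ge8/\gamma$, an algorithm that distinguishes the two cases in time $O(N^{\gamma k/4})$ would therefore decide the formula in time $O(2^{\gamma\nu})$. This contradicts rETH.

For (a), take $k=\lfloor1/(8\varepsilon)\rfloor\ge1/(16\varepsilon)$ and $K=4k+1$, and use (12). For (b), take $k=\lfloor(K-1)/4\rfloor\ge K/8$. Both statements follow with $c=\gamma/64$. □

In particular, under rETH, Theorem 4.5 has no analogue for integer schedules.

The last result determines the role of randomization. The implication (c) ⇒ (a) is due to Paladugu and Khurana [16].

**Theorem 6.2.** *The following statements are equivalent.*

*(a) Bipartite exact matching is in P.*

*(b) For every fixed $\varepsilon>0$, MSCTMTP-F with equal flows has a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm.*

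*(c) For every fixed $K$, MSCTMTP-F is solvable in deterministic polynomial time.*

*Proof.* The only random step of Algorithm-M is the call to bipartite exact matching. A decision algorithm for that problem finds a matching by successive edge deletions. Hence (a) implies (b) and (c).

Conversely, take a red–blue bipartite graph with $\nu$ vertices on each side, edge set $E$, and a target of $\rho$ red edges, where $0\le\rho\le\nu$. We may assume that it has a perfect matching. Replace each edge by a path of three links. For a red edge, give the two outer links times 1 and 3. Give every other link time 2.

Put $F=\nu+|E|$. A perfect matching with $\rho'$ red edges becomes a perfect matching with $F$ links, of which $\rho'$ have time 1 and $\rho'$ have time 3. Add $F-\rho$ isolated links of time 1, $2\rho$ of time 2, and $F-\rho$ of time 3. Consider the resulting uniform instance with three stages of flow $F$.

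Let $\theta=(\rho'-\rho)/F$, so that $|\theta|<1$. By (3), the best schedule for this matching has value
$$3+\lceil2-\theta\rceil+\lceil1+\theta\rceil.$$
This is 6 if $\rho'=\rho$ and 7 otherwise. Any approximation ratio below $7/6$ therefore decides exact matching, and each of (b) and (c) implies (a). □

Statement (a) has been announced by Du [4]. None of our proofs depends on that announcement.

## 7. Concluding remarks

1. With equal stage flows, MSCTMTP-F has a randomized polynomial approximation scheme for any number of stages. When the total flow is polynomially bounded, the optimal exponents under rETH are $\Theta(1/\varepsilon)$ for approximation and $\Theta(K)$ for exact solution.

2. Integrality costs nothing in the two-stage problem of [12], or in the capacitated transportation problems [3] through which it is solved. With more stages it matters: under rETH, the divisible problem has a scheme with running time $f(\varepsilon)N^{O(1)}$ and the integer problem does not.

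3. The proofs use the freedom to assign a shipment to any stage after the first. They do not apply to multi-level problems, such as that of [10], in which the links are assigned to stages in advance.

4. Two questions remain open. For integer schedules with arbitrary flows and times, our scheme is quasi-polynomial, and we have neither found nor excluded a polynomial one. For exponentially large total flow, the exponents $O(1/\varepsilon^2)$ for equal flows and $O(K^2)$ for exact solution do not match the lower bounds.
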